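\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\Luka}{\L{}ukasiewicz }
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\cf}[1]{\langle #1\rangle}

\title[Reversible cellular automata and many-valued logic]{Reversible Cellular Automata, Many-Valued Logic, and Invertible Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhang and B\"olcskei showed that every cellular automaton (CA) is the restriction, to finitely many truth values, of a formula in Rational \Luka logic and hence of a ReLU network. We determine when the formula can be chosen to be reversible on all truth values, with no auxiliary channels. In every dimension and for every number of states, three conditions on a reversible CA are equivalent: it has an injective ReLU interpolant; it has an interpolant with integer weights and rational biases whose inverse is of the same kind; it passes a finite test, which concerns only the configurations of period at most two and the truth values $0$ and $1$. Every reversible binary CA passes the test, so that its reversibility becomes a theorem of the logic. We also characterize the CA, reversible or not, whose evolution an invertible network can follow for all time. They include the Game of Life and all one-dimensional binary CA. Finally, after relabeling its two states, every reversible binary CA is realized by a single \Luka formula that is reversible for all numbers of states at once.
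\end{abstract}
\maketitle

\section{Introduction}

A cellular automaton (CA) is specified by a finite table, whereas neural networks and formulae in infinite-valued logic are functions of real variables. Zhang and B\"olcskei \cite{ZB} connect the two settings by placing the states in the unit interval and interpolating the table to a continuous piecewise linear function. Such a function is both a ReLU network and a formula in Rational \Luka logic. A network trained on evolution traces thus yields a logical description of the CA. There are many interpolants, and \cite{ZB} regards all of them as equivalent descriptions.

This leaves open whether the logic can express the laws of the dynamics, and not just the entries of the table. The most basic such law is reversibility, which makes CA usable as models of microscopic physics \cite{TM}. Suppose that two formulae describe a CA and its inverse. Substituting one into the other gives the identity on the finitely many states. At other truth values the identity will in general fail. It is then not a theorem of the logic, and the network need not be invertible. Can the formulae be chosen so that it is a theorem? In terms of learning, which CA can be fitted by a translation-invariant invertible network that stores one real number per cell?

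We answer both questions in every dimension and for every number of states. There are topological obstructions, and no increase in depth, width, or neighborhood size removes them. They can be read off the transition table. When they vanish, a reversible interpolant exists, even with integer weights (Theorem~\ref{thm:main}). For reversible binary CA they always vanish (Theorem~\ref{thm:binary}). If the network is only required to be correct after rounding, the CA need not be reversible at all, and we again obtain an exact criterion (Theorem~\ref{thm:sim}). Our results concern existence; we do not study training algorithms or bound the size of the networks.

\textit{Notation:} $\|\cdot\|$ is the supremum norm, $\Lambda_r=\{z\in\Z^d:\|z\|\le r\}$, and $\lnot a=1-a$. We write $\Omega=[0,1]^{\Z^d}$ and define the shifts by $(S^zx)[w]=x[w+z]$. The orbit of $x$ is the set of its shifts. Functions on $[0,1]$ act on $\Omega$ cell by cell. The group generated by $\lnot$ and the shifts is $\Tcal$. As in \cite{ZB}, $\Q_k=\frac{1}{k-1}\Z$.

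\subsection{Cellular automata and their interpolants}

A \emph{state set} is a finite set $K\subset[0,1]\cap\Q$ that has at least two elements and is closed under $\lnot$. The main example is the set $K_k=\Q_k\cap[0,1]$ used in \cite{ZB}, but we also allow $K\subset(0,1)$. The configuration space $\Ccal=K^{\Z^d}$ carries the product topology. A CA is a map $F:\Ccal\to\Ccal$ that commutes with the shifts and for which $F(c)[0]$ depends on finitely many cells. It is \emph{reversible} if it is injective. In that case it is bijective and its inverse is a CA \cite{Ric}.

\begin{defn}[ReLU automaton]
A ReLU automaton is a map $G:\Omega\to\Omega$ of the form
\[
G(x)[z]=g\big((x[z+w])_{w\in\Lambda_r}\big),
\]
where $g:[0,1]^{\Lambda_r}\to[0,1]$ is continuous and piecewise linear with finitely many pieces. It is \emph{reversible} if it has an inverse that is a ReLU automaton. It is an \emph{interpolant} of the CA $F$ if $G=F$ on $\Ccal$.

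Let $\mathbb{B}$ be one of $\Z$, $\Q_k$, $\Q$. We say that $G$ is of \emph{type} $\mathbb{B}$ if the pieces of $g$ have integer weights and biases in $\mathbb{B}$. It is \emph{reversible of type} $\mathbb{B}$ if both $G$ and $G^{-1}$ are of type $\mathbb{B}$.
\end{defn}

The functions $g$ in this definition are exactly the $[0,1]$-valued functions realized by ReLU networks. By McNaughton's theorem \cite{McN}, type $\Z$ means that $g$ is given by a term of \Luka logic, or MV term. Rational coefficients mean that $g$ is given by a term of Rational \Luka logic, or DMV term \cite{Ger}. Every CA on $K_k$ has an interpolant of type $\Q_k$, and automata of this type are realized by networks with integer weights and biases in $\Q_k$ \cite[Lemmata 4.1 and 4.2]{ZB}.

The reversible automata of a given type form a group that contains $\Tcal$. For them, $G^{-1}\circ G=\mathrm{id}$ and $G\circ G^{-1}=\mathrm{id}$ are equations between terms that hold on $[0,1]$. By the completeness theorems of Chang \cite{Cha} and Gerla \cite{Ger}, these equations are derivable from the axioms of the logic.

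\subsection{Two one-dimensional examples}

The first example shows that the obvious formula does not work.

\begin{exmp}
Patt's binary CA (see \cite{TM}) flips $x_0$ exactly when $(x_{-1},x_1,x_2)=(0,1,0)$. A flip neither creates nor destroys an occurrence of this pattern, so the CA is its own inverse. Its Boolean formula is $(x_0\odot\lnot m)\oplus(\lnot x_0\odot m)$ with $m=\lnot x_{-1}\odot x_1\odot\lnot x_2$. In \Luka logic, where $x\oplus y=\min\{1,x+y\}$ and $x\odot y=\max\{0,x+y-1\}$, this formula computes
\[
\big|x_0-\max\{0,x_1-x_{-1}-x_2\}\big|.
\]
It maps the configurations of period three with blocks $(0,\frac12,0)$ and $(1,\frac12,0)$ to the same configuration, whose block is $(\frac12,\frac12,0)$.
\end{exmp}

The second example shows that sometimes no formula works.

\begin{exmp}
Let $F$ exchange the states $0$ and $\frac12$ of $K_3$ in every cell. An injective interpolant would act on the constant configurations as a continuous injection of $[0,1]$. Such a map is monotone, and the exchange is not.
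\end{exmp}

\subsection{Previous work}

The closest earlier result is due to Toffoli \cite{T81}, who extends every invertible Boolean function of finitely many variables to a diffeomorphism. For CA, the extension must also commute with the shifts, and both it and its inverse must be local. The obstructions and the difficulty of the construction come from these requirements. Omohundro \cite{Omo} simulates CA by a system of ten partial differential equations. With a second, unbounded real variable per cell, any interpolant $G$ gives the invertible map $(x,y)\mapsto(x,y+G(x))$. We allow no such variable, because the formula is to describe the CA itself. Work subsequent to \cite{ZB} concerns translations between networks and formulae \cite{ZB2,HKT,PF} and the identification of networks \cite{ZB3}, and does not address the invertibility of the dynamics.

For finite state sets, the problem of extending an automorphism from a subsystem was studied by Boyle and Krieger \cite{BK} and by Kim, Roush, and Wagoner \cite{KRW}. We use the factorization theorem of \cite{KRW} in the binary case. We also borrow the conserved landscapes described in \cite{TM}, the marker method of Krieger \cite{Kri}, and piecewise linear twists of the kind that appear as automorphisms of free MV algebras \cite{DGP}. The winding number in Section~\ref{sec:obstructions} and the count in Appendix~\ref{app:index} are modeled on the indices in \cite{GNVW} and \cite{K96}.

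\subsection{Outline of the paper}

Section~\ref{sec:criterion} states the criterion and proves that it is necessary. Section~\ref{sec:construction} constructs the reversible networks. Section~\ref{sec:consequences} treats binary CA, irreversible CA, and the choice of biases.

\section{Reversibility and many-valued logic}\label{sec:criterion}

\subsection{The criterion}

Let $\cf{a}$ be the constant configuration with value $a$. For a nontrivial homomorphism $\chi:\Z^d\to\{\pm1\}$, let $\cf{a,b}_\chi$ be the configuration that equals $a$ where $\chi=1$ and $b$ where $\chi=-1$. For $d=2$ these are the horizontal stripes, the vertical stripes, and the checkerboards. Let $\Pcal\subset\Ccal$ be the finite set of all $\cf{a,b}_\chi$ with $a,b\in K$, the case $a=b$ included. It consists of the configurations whose orbit has at most two points. Finally, let $\Ccal^\circ=(K\setminus\{0,1\})^{\Z^d}$.

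\begin{defn}
A CA $F$ is \emph{order preserving} if, for all states $a<b$ and all $\chi$,
\begin{enumerate}[label=(O\arabic*)]
\item $F\cf{a}\le F\cf{b}$,
\item $F\cf{a,b}_\chi=\cf{a',b'}_\chi$ with $a'\le b'$.
\end{enumerate}
It is \emph{boundary preserving} if
\begin{enumerate}[label=(B\arabic*)]
\item $F(\Ccal^\circ)\subset\Ccal^\circ$,
\item $F$ fixes every configuration in $\Pcal\setminus\Ccal^\circ$.
\end{enumerate}
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $F$ be a reversible CA, in any dimension and with any state set. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F$ has an injective interpolant, with arbitrary real weights and biases.
\item $F$ has an interpolant that is reversible of type $\Q$.
\item For some $T\in\Tcal$, the CA $TF$ is order preserving and boundary preserving.
\end{enumerate}
\end{thm}

\begin{rem}
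Only shifts modulo $2\Z^d$ matter in (c), so (c) is a finite test on the transition table. If $K\subset(0,1)$, then (B1) and (B2) hold trivially. The CA that pass then form a subgroup of finite index among the reversible CA, since every one that fixes $\Pcal$ pointwise passes.
\end{rem}

The implication from (b) to (a) is immediate. We now prove that (a) implies (c).

\subsection{Topological obstructions}\label{sec:obstructions}

We use the following classical congruence \cite[Chapter II]{tD}. Let a finite $p$-group act orthogonally on a Euclidean space, with a fixed subspace of dimension at least two. Then the degree of an equivariant self-map of the unit sphere is congruent modulo $p$ to the degree of its restriction to the fixed sphere.

\begin{lem}\label{lem:signs}
Let $G$ be an injective ReLU automaton. There is a $T\in\Tcal$ such that, for all $0\le a<b\le1$ and all $\chi$, we have $TG\cf{a}<TG\cf{b}$ and $TG\cf{a,b}_\chi=\cf{a',b'}_\chi$ with $a'<b'$.
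\end{lem}

\begin{proof}
After composing with $\lnot$ if necessary, $G$ is strictly increasing on the constant configurations. For a subgroup $H\subset\Z^d$ of finite index, the $H$-periodic configurations form a finite-dimensional cube $\Omega_H$, which $G$ maps injectively into itself. On the interior of this cube $G$ has a constant local degree $\epsilon(H)\in\{\pm1\}$.

Let $H=\ker\chi$, so that $\Omega_H$ is a square with coordinates $(a,b)$. The map $G$ commutes with the exchange of coordinates and is injective. It therefore preserves both the diagonal and its complement, and it either preserves or exchanges the two halves $\{a<b\}$ and $\{a>b\}$. Put $p=\cf{\frac12}$. In the first case the straight homotopy from $G(x)-G(p)$ to $x-p$ has no zero with $x\ne p$, so $\epsilon(H)=1$. In the second case we compose with the exchange and get $\epsilon(H)=-1$. It now suffices to find $\nu\in\Z^d$ with
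\begin{equation}\label{eq:character}
\epsilon(\ker\chi)=\chi(\nu)\quad\text{for all }\chi,
\end{equation}
because $S^\nu$ exchanges the two halves exactly when $\chi(\nu)=-1$.

Let $r$ be the radius of $G$, and let $N>2r$ be a power of $3$. The $3$-group $H/NH$ permutes the coordinates of $\Omega_{NH}$, with fixed set $\Omega_H$. We apply the congruence to the normalization of $G(x)-G(p)$ on a small sphere around $p$. This gives $\epsilon(NH)\equiv\epsilon(H)\pmod 3$, and hence $\epsilon(NH)=\epsilon(H)$.

The local function $g$ is locally affine away from finitely many hyperplanes. Since $N>2r$, the entries in a window $z+\Lambda_r$ are distinct coordinates of $\Omega_{N\Z^d}$. So there is an interior point $y$ of this cube such that $g$ is affine near every window of $y$. Then
\[
G(y+u)=G(y)+Ju
\]
for all $u\in\R^{\Z^d}$ with $\|u\|$ small, where $J$ is a real linear operator of finite range that commutes with the shifts in $N\Z^d$. For $\omega\in\mathbb{C}^d$ with all $|\omega_i|=1$, the operator $J$ preserves the $N^d$-dimensional space
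\[
U_\omega=\{u\in\mathbb{C}^{\Z^d}:u[z+Nv]=\omega^vu[z]\text{ for all }z,v\in\Z^d\}.
\]
Its determinant $D(\omega)$ on $U_\omega$ is a Laurent polynomial with real coefficients. It has no zero on the torus, since the real or imaginary part of a kernel vector would contradict the injectivity of $G$. Hence $D(\omega)=\omega^\nu e^{h(\omega)}$, where $\nu\in\Z^d$ is the vector of winding numbers and $h$ is continuous. The function $h(\bar\omega)-\overline{h(\omega)}$ takes values in $2\pi i\Z$ and is therefore constant. So $\operatorname{Im}h$ is constant on $\{\pm1\}^d$, and on this set $D(\mathbf{1})D(\omega)$ has the sign of $\omega^\nu$.

Finally, take $\omega\in\{\pm1\}^d$ with $\omega^v=\chi(v)$. The $NH$-periodic functions form the space $U_{\mathbf{1}}\oplus U_\omega$. The Jacobian determinant of $G$ on $\Omega_{NH}$ at $y$ is thus $D(\mathbf{1})D(\omega)$, which proves \eqref{eq:character}.
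\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(a)} implies \textup{(c)}]
Let $G$ be an injective interpolant. Replace $G$ and $F$ by $TG$ and $TF$, with $T$ from Lemma~\ref{lem:signs}. Then (O1) and (O2) hold, and $F$ fixes the constant configurations. A periodic $c\in\Ccal^\circ$ is an interior point of some $\Omega_H$. By invariance of domain, so is $F(c)$. Periodic configurations are dense in $\Ccal^\circ$, and (B1) follows.

For (B2) we may assume $0,1\in K$. Fix $\chi$. The map $G$ embeds the triangle $\{0\le a\le b\le1\}$ into itself and fixes $(0,0)$ and $(1,1)$. The CA permutes the points of $K^2$ with $a<b$, and by (B1) it permutes those in the interior of the triangle. So it permutes the remaining ones, which lie on the boundary arc from $(0,0)$ through $(0,1)$ to $(1,1)$. Suppose that $p$ precedes $p'$ on this arc while $F(p')$ precedes $F(p)$. The subarcs from $(0,0)$ to $p$ and from $p'$ to $(1,1)$ are disjoint, and so are their images. But the endpoints of the images alternate along the boundary of the triangle, which is impossible by the Jordan curve theorem. The permutation therefore preserves the order along the arc and is the identity.
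\end{proof}

\section{ReLU networks realize reversible dynamics}\label{sec:construction}

We view the inclusion $\Ccal\subset\Omega$ and the map $F$ as two embeddings of $\Ccal$ into $\Omega$, and deform one into the other. First, we show that small deformations are realized by reversible ReLU automata. Then we use general position to find a deformation that stays injective. Cells with value $0$ or $1$ need care, because they cannot all leave the boundary. We handle them with markers.

\subsection{Codes and small moves}

\begin{defn}[Code]
A code is a locally constant function $\varphi:\Ccal\to[0,1]\cap\Q$. It induces the map $\hat\varphi:\Ccal\to\Omega$ given by $\hat\varphi(c)[z]=\varphi(S^zc)$, and it is \emph{faithful} if $\hat\varphi$ is injective. Its \emph{pinned set} is $B(\varphi)=\varphi^{-1}\{0,1\}$. We write $\varphi\sim\psi$ if $\hat\psi=G\circ\hat\varphi$ for some $G$ that is reversible of type $\Q$.
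\end{defn}

For $B\subset\Ccal$, let $[B]$ be the union of the orbits that meet $B$. Let $\gamma(\varphi)$ be the least distance between distinct elements of the finite set $\varphi(\Ccal)\cup\{0,1\}$. The two codes that we wish to connect are
\[
\iota(c)=c[0]\qquad\text{and}\qquad f(c)=F(c)[0].
\]

Given a closed interval inside an open one, a \emph{plateau function} takes values in $[0,1]$, equals $1$ on the closed interval, and vanishes outside the open one. We always take it to be $\min\{nx-m,m'-nx\}$ clipped to $[0,1]$, for a large integer $n$ and suitable integers $m,m'$.

\begin{lem}[Small moves]\label{lem:move}
Let $\varphi$ be a faithful code, and let $\psi,\psi'$ be codes that differ from $\varphi$ everywhere by less than $\gamma(\varphi)/100$. Assume that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $B(\psi)=B(\varphi)$ and $[B(\psi')]=[B(\varphi)]$,
\item $\psi=\psi'$ on the constant configurations and on $\Pcal\cap[B(\varphi)]$.
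\end{enumerate}
Then $\psi\sim\psi'$.
\end{lem}

\begin{proof}
Put $V=\varphi(\Ccal)\cup\{0,1\}$, $\gamma=\gamma(\varphi)$, $\eta=\gamma/12$, and $\delta=\gamma/100<\eta/8$. Note that $B(\psi')\subset B(\varphi)$, that $\psi=\varphi$ on $B(\varphi)$, and that $\psi'=\varphi$ on $B(\psi')$.

\textit{Step 1: Reduction to one gate.} For each $c$ with $\psi(c)\neq\psi'(c)$ we choose a tuple of cells $Z=(z_1,z_2)$ or $Z=(z_1,z_2,z_3)$, with $z_1=0$, such that the points $S^{z_i}c$ are distinct.
\begin{itemize}
\item If $c\in\Pcal$, we take a pair. By (ii), the orbit of $c$ has two points and misses $B(\varphi)$.
\item If $c\notin\Pcal$, we take a triple. If moreover $c\in B(\varphi)$, then $c\notin B(\psi')$, and by (i) we may require $S^{z_2}c\in B(\psi')$.
\end{itemize}
By compactness, $\{\psi\ne\psi'\}$ splits into finitely many clopen sets $U$ with the following properties: one tuple $Z$ serves all $c\in U$, the sets $S^{z_i}U$ are pairwise disjoint, and the vector $a=(\varphi(S^{z_i}c))_i$ does not depend on $c\in U$.

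We replace $\psi$ by $\psi'$ on one such $U$ at a time. Let $\theta$ and $\theta'$ be the codes before and after one replacement. Changes on $U$ do not affect the values on $S^{z_i}U$ for $i>1$. After subdividing $U$, we may therefore assume that $p=(\theta(S^{z_i}c))_i$ and $p'=(\theta'(S^{z_i}c))_i$ do not depend on $c\in U$. These vectors lie within $\delta$ of $a$ and differ only in the first coordinate. We must show $\theta\sim\theta'$.

\textit{Step 2: The gate.} On the square or cube containing $a$, use the coordinates $\xi_i=x_i-a_i$ if $a_i<1$ and $\xi_i=1-x_i$ if $a_i=1$. Let $I=\{i:a_i\in\{0,1\}\}$. For a pair, $I$ is empty, and we put $u=(\xi_1,\xi_2)$ and $h=0$. For a triple, we put
\[
u=(\xi_1-\xi_3,\ \xi_2-\xi_3),\qquad
h=\begin{cases}\min_{i\in I}\xi_i,&I\ne\emptyset,\\ \xi_3,&I=\emptyset.\end{cases}
\]
Since $h-\xi_3$ is a function of $u$, the map $\xi\mapsto(u,h)$ is then a bijection of $\R^3$. It is piecewise linear with integer coefficients in both directions. In all cases $\|\xi\|\le|h|+2\|u\|$. If $I\neq\emptyset$, a point with $\|\xi\|<\gamma$ lies in the cube exactly when $h\ge0$. If $I=\emptyset$, it always does.

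We have $h(p)=h(p')$. Indeed, if $1\notin I$, then $h$ does not involve $\xi_1$. If $1\in I$, then $2\in I$ and $\xi_2=0$ at both points by the choice of $z_2$, so that $h=0$ at both. Also $u(p')=u(p)+(\ell,0)$ with $0<|\ell|\le2\delta$. Put $o=u(p)+(0,|\ell|)$, so that $\|o\|\le4\delta<\eta/2$.

Let $\beta$ be a plateau function for $[-\eta/2,\eta/2]\subset(-\eta,\eta)$. For $t\in[0,1]$, the gate $\Gamma_t$ keeps $h$ and $\varrho=\|u-o\|$ fixed. It slides $u$ along the square of radius $\varrho$ around $o$ by the arc length
\begin{equation}\label{eq:slide}
s=\min\{\varrho,\ t,\ \beta(\varrho+|h|)\},
\end{equation}
counterclockwise if $\ell>0$ and clockwise otherwise. For instance, the counterclockwise slide takes the point $u-o=(y,-\varrho)$ of the bottom side to $(y+s,-\varrho)$ if $y+s\le\varrho$, and to $(\varrho,y+s-2\varrho)$ otherwise. Hence $\Gamma_t(x)$ is continuous and piecewise linear in $(x,t)$, with integer weights and rational biases. The slide preserves $s$, so the opposite slide inverts it.

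A point that moves satisfies $\varrho+|h|<\eta$. It therefore lies within $5\eta$ of $a$ both before and after the move, and it stays in the square or cube. Clearly $\Gamma_0$ is the identity. At $p$ we have $\varrho=|\ell|$ and $\varrho+|h|\le3\delta<\eta/2$, and $u(p)$ is the midpoint of the bottom side. Thus $\Gamma_1(p)=p'$.

\textit{Step 3: The control.} Since $\varphi$ is faithful and $\Ccal$ is compact, there is a finite set $W_0$ such that the restriction of $\hat\varphi(c)$ to $W_0$ determines whether $c\in U$. Let $W=\bigcup_{i,j}(W_0+z_i-z_j)$. For $v\in V$, let $\beta_v$ be a plateau function for $[v-5\eta,v+5\eta]\subset(v-6\eta,v+6\eta)$. No two of the $\beta_v$ are positive at the same point. Define
\[
t_z(x)=\max_{c\in U}\ \min_{w\in W}\ \beta_{\hat\varphi(c)[w]}\big(x[z+w]\big),\qquad x\in\Omega.
\]
The maximum involves only finitely many different functions.

If $t_z(x)>0$ and $t_{z'}(x)>0$ with $z\ne z'$, then $z+Z$ and $z'+Z$ are disjoint. To see this, suppose that $z'-z=z_i-z_j$, and let $c,c'\in U$ attain the two maxima. Then $\hat\varphi(S^{z'-z}c)$ and $\hat\varphi(c')$ agree on $W_0$. Hence $S^{z_i}c\in S^{z_j}U$, which contradicts Step 1.

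We can therefore define $G(x)$ by applying $\Gamma_{t_z(x)}$ to the cells $z+Z$, for all $z$ simultaneously. The difference $G(x)[z]-x[z]$ is the sum of the displacements caused by the gates at the positions $z-z_i$. So $G$ is a ReLU automaton of type $\Q$. A value that changes stays within $5\eta$ of one element of $V$. Hence none of the numbers $\beta_v(x[z])$ changes, and $t_z(G(x))=t_z(x)$. The opposite slides with the same controls thus give the inverse of $G$.

Finally, for $x=\hat\theta(c)$ we have $t_z(x)=1$ if $S^zc\in U$ and $t_z(x)=0$ otherwise. Therefore $G\circ\hat\theta=\hat\theta'$.
\end{proof}

\begin{lem}\label{lem:segment}
Let the codes $\varphi_0,\varphi_1$ have the same pinned set $B$. Assume that they agree on $B$, on the constant configurations, and on $\Pcal\cap[B]$. If $\varphi_s=(1-s)\varphi_0+s\varphi_1$ is faithful for every rational $s\in[0,1]$, then finitely many small moves lead from $\varphi_0$ to $\varphi_1$.
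\end{lem}

\begin{proof}
The values of $\varphi_s$, together with $0$ and $1$, are finitely many affine functions of $s$ with rational coefficients. So $\gamma(\varphi_s)$ is locally bounded below, except at the finitely many rational points where two of these functions cross. Every real $s\in[0,1]$ therefore has a neighborhood on which the codes differ from one faithful code $\varphi_{s_0}$ by less than $\gamma(\varphi_{s_0})/100$. Here $s_0=s$ if $s$ is rational, and $s_0$ is a nearby rational otherwise. Cover $[0,1]$ by finitely many such neighborhoods and apply Lemma~\ref{lem:move}.
\end{proof}

\subsection{General position}

An \emph{$R$-atom} is the set of configurations with a prescribed restriction to $\Lambda_R$. An \emph{$R$-code} is a code that is constant on each $R$-atom. An atom is \emph{free} for $\varphi$ if it is disjoint from $\Pcal\cup B(\varphi)$. An $R$-code is \emph{separated} if no free atom shares its value with another atom. It is \emph{almost separated} if this holds after one atom has been disregarded.

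\begin{defn}
A clopen set $B\subset\Ccal$ is \emph{sparse} if every orbit outside $\Pcal$ has a point outside $B$. It is \emph{thin} if every orbit with three points has at least two points outside $B$, and every larger orbit has at least three.
\end{defn}

The next lemma explains why only periods up to two give obstructions. On longer orbits, two values can pass through each other without loss of injectivity.

\begin{lem}\label{lem:general}
Let $B$ be clopen, and let $R$ be sufficiently large in terms of $B$. Let $\varphi$ be an $R$-code with pinned set $B$ such that $\hat\varphi$ is injective on $\Pcal$. Then $\varphi$ is faithful in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $B$ is sparse and $\varphi$ is separated,
\item $B$ is thin and $\varphi$ is almost separated.
\end{enumerate}
\end{lem}

\begin{proof}
Call $(c,c')$ a collision if $\hat\varphi(c)=\hat\varphi(c')$ and $c[0]\ne c'[0]$. We claim that, for large $R$, both members of every collision agree on $\Lambda_3$ with points of $\Pcal$.

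Suppose not. Along a sequence $R\to\infty$ there are then codes $\varphi_R$ and collisions $(c_R,c_R')$ that converge to a pair $(c,c')$ with $c\notin\Pcal$ and $c[0]\ne c'[0]$. Let $z$ satisfy $S^zc\notin B$. For large $R$, the atom of $S^zc_R$ is free. It differs from the atom of $S^zc'_R$, and the two have the same value. In case (a) this is a contradiction.

In case (b), let $u_R$ be the disregarded atom. At most one other free atom has the same value. Call it $v_R$, and put $v_R=u_R$ if there is none. Passing to a subsequence, we may assume that $u_R$ and $v_R$ shrink to points $u$ and $v$. For $z$ as above and large $R$, the atom of $S^zc_R$ is $u_R$ or $v_R$. If it is not $u_R$, then the atom of $S^zc'_R$ is $u_R$. So the orbit of $c$ has no points outside $B$ other than $u$ and $v$. As $B$ is thin, $u\ne v$, and the orbit consists of $u$, $v$, and one point of $B$. Taking $z$ with $S^zc=v$, we get $S^zc'=u$. Thus $c'$ lies in the same orbit. Now take $z$ with $S^zc\in B$. Since $\varphi_R(S^zc_R)=\varphi_R(S^zc'_R)$ and $B$ is clopen, also $S^zc'\in B$. Hence $S^zc=S^zc'$, a contradiction. This proves the claim.

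If $\varphi$ is not faithful, it has a collision $(c,c')$. This pair agrees on $\Lambda_3$ with a pair $(b,b')$ of points of $\Pcal$. Points of $\Pcal$ are $2\Z^d$-periodic, so shifting $(c,c')$ by $\pm2$ along a coordinate axis gives another collision. The overlap of the two windows contains a translate of $\{0,1\}^d$, so the new collision agrees on $\Lambda_3$ with the same pair $(b,b')$. By induction $(c,c')=(b,b')$, which contradicts injectivity on $\Pcal$.
\end{proof}

\subsection{Markers}

To pass from one pinned set to another, we thin out both and connect them through a third one.

\begin{lem}\label{lem:marker}
Let $B_0,B_1$ be clopen sets with $[B_0]=[B_1]=Y$, and let $N_0$ be a neighborhood of $\Pcal$ with $B_0\cap N_0=B_1\cap N_0$. There are a clopen set $N$ with $\Pcal\subset N\subset N_0$ and thin clopen sets $C_0\subset B_0$, $C_1\subset B_1$, and $C$ such that, for $i=0,1$,
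\[
[C_i]=[C]=Y,\qquad C\cap C_i=C\cap N=C_i\cap N=B_0\cap N,
\]
and $C\cup C_i$ is sparse.
\end{lem}

\begin{proof}
Let $\Pcal_3$ be the finite set of configurations whose orbit has at most three points. They are $6\Z^d$-periodic. Let $M$ be the compact set of configurations that agree on $\Lambda_6$ with no point of $\Pcal_3$. If the orbit of $c$ misses $M$, then $c$ is $6\Z^d$-periodic and lies in $\Pcal_3$. So an orbit meets $M$ exactly when it has at least four points.

By compactness there is an $L$ such that the points $S^zc$, $z\in\Lambda_L$, meet at least four $L$-atoms if $c\in M$, and three $L$-atoms if $c\in\Pcal_3\setminus\Pcal$. All these points together form a compact set disjoint from $\Pcal$. Choose a clopen $N$ with $\Pcal\subset N\subset N_0$ that avoids this set.

Call $c$ and $S^zc$ \emph{adjacent} if $z\in\Lambda_{2L}$ and they lie in different $L$-atoms. By construction,
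\begin{itemize}
\item[($*$)] every orbit with three points has three pairwise adjacent points outside $N$, and every larger orbit has four.
\end{itemize}
For a clopen set $D$, define $I(D)\subset D$ by going through the $L$-atoms in a fixed order. In each atom, select all points of $D$ that are not adjacent to a point selected earlier. Then $I(D)$ is clopen, contains no adjacent points, and satisfies $[I(D)]=[D]$.

Put $C_i=(B_0\cap N)\cup I(B_i\setminus N)$. By ($*$), every orbit outside $\Pcal$ has a point outside $N\cup C_0\cup C_1$. Since $B_0\setminus N$ is compact, for large $L'$ the clopen set
\[
D=\Big(\bigcup_{z\in\Lambda_{L'}}S^zB_0\Big)\setminus(N\cup C_0\cup C_1)
\]
satisfies $B_0\setminus N\subset[D]\subset Y$. Put $C=(B_0\cap N)\cup I(D)$. The stated identities hold. Each of $C_0,C_1,C$ contains at most one of the points in ($*$), which gives thinness and sparseness.
\end{proof}

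\subsection{Connecting two codes}

We can now prove the extension result on which all our constructions rest.

\begin{thm}\label{thm:extension}
Let $\varphi_0,\varphi_1$ be faithful codes with $[B(\varphi_0)]=[B(\varphi_1)]=Y$ that agree on the constant configurations and on $\Pcal\cap Y$. Assume that $\varphi_0(c)-\varphi_0(c')$ and $\varphi_1(c)-\varphi_1(c')$ have the same sign for every two-point orbit $\{c,c'\}$. Then $\varphi_0\sim\varphi_1$.

More precisely, the two codes are joined by finitely many small moves and their inverses. If $\varphi_0=\varphi_1$ on $\Pcal$, none of these moves changes a value on $\Pcal$.
\end{thm}

\begin{proof}
Near a point of $\Pcal\cap Y$ the two codes agree, and near a point of $\Pcal\setminus Y$ neither is pinned. So on some neighborhood $N_0$ of $\Pcal$ they have the same pinned points, with the same values. Apply Lemma~\ref{lem:marker} to $B_i=B(\varphi_i)$. Choose $R\ge1$ so large that $\varphi_0,\varphi_1$ are $R$-codes, that $N,C_0,C_1,C$ are unions of $R$-atoms, and that Lemma~\ref{lem:general} applies to $C_0$, $C_1$, $C$, $C\cup C_0$, and $C\cup C_1$.

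\textit{Claim.} Let $\psi,\psi'$ be separated $R$-codes with the same pinned set, equal to $C_0$, $C_1$, or $C$, and with the same values on it. Assume that each of them agrees on $\Pcal$ with $\varphi_0$ or with $\varphi_1$. Then $\psi\sim\psi'$.

To prove this, we first plan the changes on $\Pcal$. For each $\chi$, consider the two-point orbits $\{c,c'\}$ with stabilizer $\ker\chi$ that lie outside $Y$, ordered so that $\varphi_0(c)<\varphi_0(c')$. The pairs $(\psi(c),\psi(c'))$ are distinct points of the open triangle $\{0<a<b<1\}$, and the same holds for $\psi'$. Tuples of distinct points of an open triangle form a connected open set. So the two tuples are joined by a polygonal path with rational vertices along which one coordinate changes at a time. We take the constant path if they coincide. The two-point orbits inside $Y$ have a value in $\{0,1\}$, so the induced map stays injective on $\Pcal$ along the path.

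Now change the code linearly, one atom at a time, in three stages.
\begin{enumerate}
\item Move the free atoms to distinct rational values in $(0,1)$ that occur neither in $\psi$, nor in $\psi'$, nor as coordinates of the vertices of the paths.
\item Move the atoms that meet $\Pcal$ along the paths.
\item Move the free atoms to their values under $\psi'$.
\end{enumerate}
At every moment the code is almost separated, the moving atom being the disregarded one. Lemma~\ref{lem:general}(b) and Lemma~\ref{lem:segment} prove the claim.

For $i=0,1$, perturb $\varphi_i$ slightly on the atoms disjoint from $\Pcal\cup C_i$, so as to obtain a separated $R$-code $\psi_i$ with pinned set $C_i$. By Lemma~\ref{lem:move}, $\varphi_i\sim\psi_i$. Next, let $\theta_i$ be a separated $R$-code with pinned set $C\cup C_i$ that equals $\varphi_i$ on $\Pcal\cup C_i$ and $0$ on $C\setminus N$. It is faithful by Lemma~\ref{lem:general}(a). A slight perturbation of $\theta_i$ on $C\setminus N$ gives a separated code $\theta_i'$ with pinned set $C_i$. A slight perturbation of $\theta_i$ on $C_i\setminus N$ gives a separated code $\theta_i''$ with pinned set $C$. By Lemma~\ref{lem:move}, $\theta_i'\sim\theta_i\sim\theta_i''$. The claim gives $\psi_i\sim\theta_i'$ and $\theta_0''\sim\theta_1''$. Altogether,
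\[
\varphi_0\sim\psi_0\sim\theta_0'\sim\theta_0''\sim\theta_1''\sim\theta_1'\sim\psi_1\sim\varphi_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(c)} implies \textup{(b)}]
We may assume that $T$ is the identity. The codes $\iota$ and $f$ are faithful. By (B1), $F$ restricts to an injective CA on $\Ccal^\circ$, so $F(\Ccal^\circ)=\Ccal^\circ$. Hence $[B(\iota)]=[B(f)]=\Ccal\setminus\Ccal^\circ$. By (O1) and injectivity, $F$ fixes the constant configurations. Conditions (B2) and (O2) give the remaining hypotheses of Theorem~\ref{thm:extension}. Thus $\iota\sim f$, which is (b).
\end{proof}

\section{Which CA have a reversible logic?}\label{sec:consequences}

\subsection{Binary CA}

A binary CA has one two-point orbit for each of the $2^d-1$ homomorphisms $\chi$, while composing with a shift adjusts only $d$ signs. Nevertheless, the test is always passed.

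\begin{thm}\label{thm:binary}
Let $F$ be a reversible CA with two states, in any dimension. Then $TF$ fixes $\Pcal$ pointwise for some $T\in\Tcal$. Consequently, $F$ has an interpolant that is reversible of type $\Q$.
\end{thm}

\begin{proof}
We first note that every reversible one-dimensional CA with four states acts as an even permutation on the $16$ configurations of period dividing two. The sign of this permutation is the sign on the constant configurations, multiplied by $-1$ raised to the gyration number of period two. In other words, it is the homomorphism $\mathrm{SGCC}_2$ of \cite[Section 5]{KR}. By \cite[Theorem 1.4]{KRW}, see also \cite[Theorem 6.2]{KR}, this homomorphism factors through the dimension representation. For four states, the image of that representation is the group of powers of $2$. It is generated by the image of the CA that regards a state as two bits and shifts the first bit by one cell \cite{BLR}. On the $16$ configurations this CA is a product of four transpositions, which proves the assertion.

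After composing with $\lnot$ if necessary, $F$ fixes both constant configurations. Put $\epsilon_\chi=1$ if $F$ fixes the two configurations with stabilizer $\ker\chi$, and $\epsilon_\chi=-1$ if it exchanges them. Let $\chi\ne\chi'$ be nontrivial. After a change of basis of $\Z^d$, they are the parities of the first two coordinates. The configurations that depend only on the first coordinate and on the parity of the second form a one-dimensional configuration space with four states, on which $F$ acts as a reversible CA. So $F$ is even on the $16$ configurations that depend only on the two parities.

Under the shifts, these $16$ configurations split into two fixed points, three two-point orbits belonging to $\chi$, $\chi'$, and $\chi\chi'$, and two free orbits of $(\Z/2\Z)^2$. Every equivariant permutation of the eight points in the free orbits is even. Hence $\epsilon_\chi\epsilon_{\chi'}\epsilon_{\chi\chi'}=1$. With the value $1$ at the trivial homomorphism, $\chi\mapsto\epsilon_\chi$ is therefore multiplicative. So $\epsilon_\chi=\chi(\nu)$ for some $\nu\in\Z^d$, and $S^\nu F$ fixes $\Pcal$ pointwise. Condition (B1) holds because $\Ccal^\circ$ is empty or equal to $\Ccal$. Theorem~\ref{thm:main} applies.
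\end{proof}

\subsection{Irreversible CA}

In practice, the output of a trained network is rounded to the nearest state. The digits removed by rounding can hold the information that the CA erases. Reversibility of the CA is then no longer needed, but the order conditions remain. They depend only on the ordering of the states, so here we place the states inside the interval.

\begin{thm}\label{thm:sim}
Let $F$ be any CA with state set $K\subset(0,1)$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is an injective ReLU automaton $G$ such that, for all $c\in\Ccal$ and all $z$, the unique state nearest to $G(c)[z]$ is $F(c)[z]$.
\item For some $T\in\Tcal$, the CA $TF$ is order preserving.
\item For every sufficiently small rational $\varepsilon>0$ there is a reversible ReLU automaton $G$ with rational coefficients such that, for all $c\in\Ccal$ and $x\in\Omega$,
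\[
\|x-c\|\le\varepsilon\quad\Longrightarrow\quad\|G^t(x)-F^t(c)\|\le\varepsilon\quad\text{for all }t\ge0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (c) implies (a). Lemma~\ref{lem:signs} shows that (a) implies (b), because rounding preserves weak inequalities.

Assume (b). It suffices to prove (c) for $t=1$. Since $T$ is an isometry, we may then assume that $T$ is the identity. Fix a rational $\mu$ with $0<\mu<\gamma(\iota)/2$. For a small positive rational $\lambda<\mu/2$, put $\varphi=(1-\lambda)f+\lambda\iota$. The value $\varphi(c)$ determines $c[0]$, so $\varphi$ is faithful. It is nowhere pinned. By (O1) and (O2), it orders the constant configurations, and the two points of each two-point orbit, strictly and in the same way as $\iota$.

Let $\alpha$ be an increasing piecewise linear bijection of $[0,1]$ with rational coefficients and with $\alpha(a)=\varphi(\cf{a})$ for $a\in K$. Theorem~\ref{thm:extension} gives $\iota\sim\alpha^{-1}\circ\varphi$. Composing with $\alpha$, we obtain a reversible ReLU automaton $G_0$ with rational coefficients that equals $\hat\varphi$ on $\Ccal$. In particular, $\|G_0(c)-F(c)\|\le\lambda$. As $G_0$ is Lipschitz, for small $\varepsilon<\mu$ the inequality $\|x-c\|\le\varepsilon$ implies $\|G_0(x)-F(c)\|\le\mu$. Let $\alpha'$ be an increasing piecewise linear bijection of $[0,1]$, with rational coefficients, that maps $[a-\mu,a+\mu]$ onto $[a-\varepsilon,a+\varepsilon]$ for each $a\in K$. Then $G=\alpha'\circ G_0$ has the required property.
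\end{proof}

\begin{exmp}
Every one-dimensional binary CA, including rules 30 and 110, satisfies (b). Indeed, negation can be used to arrange (O1), and a shift to arrange (O2). The Game of Life also satisfies (b), since it fixes the stripes and maps the constant configurations and the checkerboards to the dead configuration. An invertible network with one real number per cell thus follows the Game of Life forever. For comparison, Toffoli's embedding of a CA into a reversible finite-state CA uses an extra dimension \cite{T77}, and Hertling showed that this is necessary for CA that are not surjective \cite{Her}.
\end{exmp}

\begin{exmp}
Consider the two-dimensional binary CA that flips a cell exactly when its $3\times3$ neighborhood is a checkerboard. It fixes the constant configurations and the stripes, and it exchanges the two checkerboards. A shift that fixes both kinds of stripes also fixes the checkerboards, so (b) fails. No injective ReLU automaton computes even one step of this CA correctly after rounding.
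\end{exmp}

\subsection{The biases}

The automata in Theorem~\ref{thm:main} use rational constants. These can be removed if we are free to choose the truth values that represent the states.

\begin{thm}\label{thm:MV}
Let $F$ be a reversible CA that has two states or fixes $\Pcal$ pointwise. There are an injection $\kappa:K\to(0,1)\cap\Q$ and an automaton $G$, reversible of type $\Z$, such that $G\circ\kappa=\kappa\circ F$ on $\Ccal$. In particular, one pair of MV terms realizes $F$ and $F^{-1}$ and defines mutually inverse CA on $K_k$ for every $k\ge2$.
\end{thm}

\begin{proof}
We first refine Lemma~\ref{lem:move}. Suppose, in addition to its hypotheses, that $B(\varphi)$ is empty, that $\psi=\psi'$ on $\Pcal$, and that all values of $\psi$ and $\psi'$ are multiples of $1/q$ for a prime $q$. We show that the move can be made of type $\Z$.

The controls in Step 3 already have integer biases. Only triples occur in Step 1, and we let the third cell supply the constants of the gate. Put $u=(x_1,x_2)$, $\ell=p_1'-p_1$, and $o=(p_1,p_2+|\ell|)$. We have $p_3=j/q$ with $0<j<q$. Since $j$ is invertible modulo $q$, there are $m,n\in\Z^2$ with $o=m+p_3n$. Put $o(x_3)=m+x_3n$ and $\varrho=\|u-o(x_3)\|$. Let $\beta'$ be a plateau function with $\beta'(p_3)=1$ that vanishes unless $\|o(x_3)-o\|<\eta$. The new gate keeps $x_3$ fixed and slides $u$ around $o(x_3)$, with \eqref{eq:slide} replaced by
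\[
s=\min\{\varrho,\ t,\ \beta(\varrho),\ \beta'(x_3)\}.
\]
All its coefficients are integers, the opposite slide inverts it, and $\Gamma_1(p)=p'$. A value that changes stays within $2\eta+3\delta<5\eta$ of $a_1$ or $a_2$, respectively. So Step 3 applies unchanged.

Now relabel the states so that $K\subset(0,1)$, with $K=\{\frac13,\frac23\}$ in the binary case. Suppose first that $F$ fixes $\Pcal$ pointwise. Theorem~\ref{thm:extension} joins $\iota$ to $f$ by finitely many small moves between codes that are nowhere pinned and agree on $\Pcal$. Let $\kappa$ round to the nearest multiple of $1/q$, for a large prime $q$. Then $\kappa$ is injective on $K$. The inequalities in Lemma~\ref{lem:move} are strict, so each move from $\psi$ to $\psi'$ gives a move from $\kappa\circ\psi$ to $\kappa\circ\psi'$ with the same $\varphi$. By the refinement, these moves are of type $\Z$, and composing them gives $G$.

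In the binary case, apply this to the CA $TF$ of Theorem~\ref{thm:binary}. Since $\kappa(\frac23)=1-\kappa(\frac13)$, the map $T$ commutes with $\kappa$ on $\Ccal$, and we may compose with $T^{-1}$.
\end{proof}

As $\Pcal$ is finite, Theorem~\ref{thm:MV} applies to some power of every reversible CA. On the given state set $K_k$ the situation is different. Biases in $\Q_k$ suffice to interpolate every table \cite{ZB}, but they do not suffice to preserve reversibility.

\begin{prop}\label{prop:index}
There is a reversible one-dimensional CA on $K_6$ that has an interpolant which is reversible of type $\Q$, but none which is reversible of type $\Q_6$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

We do not know whether the relabeling in Theorem~\ref{thm:MV} can be avoided for $K=\{0,1\}$.

\appendix
\section{Proof of Proposition~\ref{prop:index}}\label{app:index}

Describe a state $a\in K_6$ by its \emph{level} $\min\{a,1-a\}$, which takes three values, and its \emph{side}, which records whether $a>\frac12$. Let $F$ keep the level of cell $z$ and copy its side from cell $z+2$. This CA is reversible, fixes $\Pcal$ pointwise, and preserves $\Ccal^\circ$. By Theorem~\ref{thm:main}, it has an interpolant that is reversible of type $\Q$.

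Suppose that an interpolant $G$ is reversible of type $\Q_6$, and let $r\ge2$ be a radius for both $G$ and $G^{-1}$. Following Kari's construction for finite state sets \cite{K96}, put
\[
A=\big\{(x|_{[0,2r)},G(x)|_{[r,3r)}):x\in\Omega\big\},\qquad
B=\big\{(x|_{[4r,6r)},G(x)|_{[3r,5r)}):x\in\Omega\big\}.
\]
Both sets are finite unions of rational polytopes. The restriction of $x$ to $[0,6r)$ determines both pairs, which defines a map $\Psi:[0,1]^{6r}\to A\times B$. It is injective, since $G(x)|_{[r,5r)}$ determines $x|_{[2r,4r)}$. It is also surjective. Indeed, given $x$ and $x'$, let $y$ equal $G(x)$ on $(-\infty,3r)$ and $G(x')$ on $[3r,\infty)$. Then $G^{-1}(y)$ equals $x$ on $[0,2r)$ and $x'$ on $[4r,6r)$.

For an integer $t\ge1$, let $a(t)$ and $b(t)$ count the points of $A$ and $B$ whose coordinates are multiples of $1/(5t)$. Both $\Psi$ and $\Psi^{-1}$ preserve such points, because they are given by the local functions of $G$ and $G^{-1}$. Hence
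\begin{equation}\label{eq:count}
a(t)\,b(t)=(5t+1)^{6r}.
\end{equation}

We apply Ehrhart's theorem \cite[Chapters 3 and 5]{BR} to rational triangulations of $A$ and $B$. Let $p$ be a common denominator of all vertices. On each residue class $j$ modulo $p$, the function $a$ is a polynomial $a_j$ of degree at most $m=\dim A$. The polynomial $a_0$ has degree $m$, and its constant term is an integer, namely the Euler characteristic of $A$. An $m$-simplex contributes its relative volume to the coefficient of $t^m$ if its affine hull meets the grid, and contributes nothing otherwise. This coefficient is therefore largest for $j=0$. The same statements hold for $b$, with $n=\dim B$.

By \eqref{eq:count}, $m+n=6r$ and
\[
a_j(t)=\lambda_j(5t+1)^m,\qquad b_j(t)=\lambda_j^{-1}(5t+1)^n
\]
for some $\lambda_j>0$. Both $\lambda_0$ and $\lambda_0^{-1}$ are integers, so $\lambda_0=1$. Then $\lambda_j\le1$ and $\lambda_j^{-1}\le1$, so $\lambda_j=1$ for all $j$. In particular, $a(1)=6^m$.

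On the other hand, each point counted by $a(1)$ comes from a configuration in $\Ccal$, as we see by pairing it with a point counted by $b(1)$ and applying $\Psi^{-1}$. For $c\in\Ccal$, the pair $(c|_{[0,2r)},F(c)|_{[r,3r)})$ records exactly the levels on $[0,3r)$ and the sides on $[0,3r+2)$. Thus $a(1)=4\cdot6^{3r}$, which is not a power of $6$. \qed

\end{document}
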